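# Sharp performance guarantees for linear feedback control of a mixed moving average streamflow model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the long-run variance of a river discharge under a quadratic budget on the control rate. The inflow is a stationary, square-integrable superposition of continuous-state branching processes with immigration. Observation is continuous and noiseless, and neither the control nor the discharge has a sign constraint. Yoshioka, Tanaka, Yoshioka and Hashiguchi solved this problem within a family of controllers having one exponential kernel. We give explicit minima over all nonanticipative controllers and over all linear ones, and determine the exact worst-case ratio of the linear minima to the global minimum. The ratio is $4/3$ for time-invariant controllers with one state. With two states it is an algebraic number $\kappa\approx1.2294$, and neither further states nor time dependence can lower it. The earlier solution has no finite ratio. Each guarantee is met by a single filter, independent of the inflow model except for a time scale that is tuned to the budget. Both constants remain sharp under an additional constraint on flow modification.

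## 1. Introduction

### 1.1 Background

River discharge combines runoff on many time scales, and its autocorrelation function (ACF) often decays more slowly than an exponential. Superpositions of Ornstein–Uhlenbeck processes [2] and of continuous-state branching processes with immigration (supCBI processes) [3] reproduce this behavior. A Markovian lift turns such a model into a family of components with different reversion rates. Linear–quadratic control of lifted models has been studied through operator Riccati equations [4, 5]. The resulting controllers use every component, whereas a gauge measures only their sum.

Yoshioka et al. [1] therefore posed a cost-constrained variance problem for controllers driven by the discharge alone. Their main results (Propositions 7 and 8 in [1]) give the best controller with one exponential kernel and no shift. Let $q$ be the ratio of the target discharge to the mean inflow, and let $\sigma^2$ be the inflow variance. Their optimal variance is at least $\min\{1,q^2\}\sigma^2$ at every budget, and for $q>1$ the control brings no reduction. Remark 2 of [1] suggests more complex, possibly nonlinear, controllers. This leaves two questions: what is the true minimum, and how complex must a controller be to come close to it?

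Several relevant tools are known. With a quadratic penalty on the control rate, it is optimal to steer toward a weighted forecast of the signal to be tracked. This is due to Gârleanu and Pedersen [7] and, for general signals, to Bank, Soner and Voß [8]; see also [6]. The best linear controller for a given spectrum follows from Wiener–Hopf factorization [9], which has recently been applied to stationary trading problems [10]. Feedback on the current error is asymptotically optimal for diffusive signals as the penalty vanishes [11].

Worst-case cost ratios have been studied in control against a clairvoyant benchmark [12, 13] and in linear estimation with an uncertain covariance [14]. Our benchmark is the best nonanticipative controller with the same budget, and the worst case is taken over the law of the reversion rate. We are not aware of a previous determination of the resulting constants.

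### 1.2 Objective and contribution

We first solve the problem of [1] without restricting the form of the controller (**Proposition 3**). The minimum is attained for every target and tends to zero as the budget grows. We also solve the problem over all linear controllers, which are strictly worse whenever the inflow has more than one reversion rate. These results adapt the methods of [7–9] to the supCBI process.

Our main result, **Proposition 5**, finds exactly how much is lost by linear control. **Table 1** summarizes the outcome.

**Table 1.** Supremum, over all inflow models and budgets, of the best variance in a class divided by the full-information minimum.

| Class of controllers | Worst-case ratio |
|---|---|
| Family optimized in Propositions 7 and 8 of [1] | $+\infty$ |
| Linear, time-invariant, one state | $4/3$ |
| Linear, time-invariant, two or more states | $\kappa\approx1.2294$ |
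| All linear controllers, including time-varying ones | $\kappa$ |
| All controllers based on the discharge record | $1$ |

The constants $4/3$ and $\kappa$ are achieved by filters of fixed shape, tuned by one scalar equation as in [1]. The lower bounds apply even to controllers designed with complete knowledge of the model. The proof pairs a controller with a least favorable spectrum, an idea from robust filtering [15]. The key point is that a spectrum with only two reversion rates is asymptotically least favorable among all mixtures.

**Section 2** sets up the problem and **Section 3** solves it. **Section 4** treats the river studied in [1] and the extended problem with two constraints. **Section 5** concludes. The longer proofs are in **Appendix A**.

## 2. Mathematical model

### 2.1 Discharge

As in [1], the discharge is

$$Q_t=C_t+\underline Q+Y_t, \tag{1}$$

where $\underline Q\ge0$ is the baseflow, $C$ is the added water (negative for abstraction), and $Y$ is a supCBI process. A *model* consists of constants $A>0$ and $B\ge0$, a probability measure $\pi$ on $(0,\infty)$, and a nonzero measure $\nu$ on $(0,\infty)$, such that

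$$\int r^{-1}\pi(\mathrm dr)<\infty,\qquad M_j=\int z^j\nu(\mathrm dz)<\infty\ \ (j=1,2),\qquad D=1-BM_1>0. \tag{2}$$

These are the assumptions of [1], and they hold throughout.

Let $N$ be the stationary point process of jump times, reversion rates and jump sizes $(s_i,r_i,z_i)$. Set

$$Y_t(\mathrm dr)=\sum_{s_i\le t}z_ie^{-r_i(t-s_i)}\delta_{r_i}(\mathrm dr),\qquad Y_t=Y_t((0,\infty)). \tag{3}$$

In its filtration $(\mathcal F_t)$, the process $N$ has the compensator

$$\mathrm ds\,\{A\pi(\mathrm dr)+rBY_{s-}(\mathrm dr)\}\,\nu(\mathrm dz). \tag{4}$$

**Appendix A.1** constructs $N$. A finitely supported $\pi$ gives the finite-dimensional system of [1], so the finite- and infinite-dimensional cases are treated together.

### 2.2 Markovian lift

Write $\lambda=Dr$ for the effective reversion rate, and define

$$\langle f\rangle=\frac{AM_2}{2D}\int f(Dr)\,\pi(\mathrm dr). \tag{5}$$

Let $\tilde N$ be $N$ minus its compensator. For a bounded Borel function $\varphi$, let $y_t[\varphi]$ be $\int\varphi(Dr)Y_t(\mathrm dr)$ minus its mean, and put $y_t=y_t[1]=Y_t-\mathbb E[Y_t]$. **Appendix A.1** shows that

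$$y_t[\varphi]=\int_{s\le t}\varphi(Dr)e^{-Dr(t-s)}z\,\tilde N(\mathrm ds,\mathrm dr,\mathrm dz), \tag{6}$$

and that, for deterministic kernels $\psi$,

$$\mathbb E\left[\left(\int_{s\le t}\psi(Dr,t-s)z\,\mathrm d\tilde N\right)^2\right]=\left\langle2\int_0^\infty\psi(\lambda,\tau)^2\,\mathrm d\tau\right\rangle. \tag{7}$$

Consequently, for $\tau\ge0$,

$$\mathbb E[y_ty_{t+\tau}]=\langle\lambda^{-1}e^{-\lambda\tau}\rangle,\qquad\mathbb E[y_{t+\tau}\mid\mathcal F_t]=y_t[e^{-\lambda\tau}]. \tag{8}$$

In particular, $\sigma^2=\operatorname{Var}[Y_t]=\langle\lambda^{-1}\rangle$.

### 2.3 Controller design

Fix a target $\hat Q>0$. Put $\bar C=\hat Q-\underline Q-\mathbb E[Y_0]$ and $U_t=C_t-\bar C$, so that $Q_t-\hat Q=y_t+U_t$. A *control* is a process

$$U_t=U_0+\int_0^tc_s\,\mathrm ds,\qquad t\ge0, \tag{9}$$

whose rate $c$ is measurable and satisfies $\mathbb E\int_0^Tc_s^2\,\mathrm ds<\infty$ for all $T$. We require $U_0\in\mathcal H_0$ and $c_t\in\mathcal H_t$ for almost every $t$. The closed subspace $\mathcal H_t\subset L^2$ specifies the class:

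- $\mathcal A_{\rm full}$: $\mathcal H_t$ consists of the centered $\mathcal F_t$-measurable variables.
- $\mathcal A_{\rm obs}$: $\mathcal H_t$ consists of the centered variables measurable with respect to $\mathcal F_t^Y$, the completion of $\sigma(Y_s:s\le t)$.
- $\mathcal A_{\rm lin}$: $\mathcal H_t$ is the closed linear span of $\{y_s:s\le t\}$.

Centering enforces the constraint $\mathbb E[Q_t]=\hat Q$ of [1]. An operator who measures $Q$ and knows $C$ also knows $Y$ by (1). Thus $\mathcal A_{\rm obs}$ is the class based on the discharge record.

The class $\mathcal A_n\subset\mathcal A_{\rm lin}$ of controllers with $n$ states consists of

$$U_t=-\int_0^\infty g(\tau)y_{t-\tau}\,\mathrm d\tau, \tag{10}$$

where the Laplace transform $H$ of $g$ is a real, stable, strictly proper rational function of degree at most $n$. We call $H$ the filter of $U$.

The controller of [1] is $C_t=u\int_{-\infty}^te^{-\rho(t-s)}(Q_s+W)\,\mathrm ds$ with $\rho>\max\{u,0\}$. Under the mean constraint it belongs to $\mathcal A_1$, with

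$$H(s)=\frac{(1-q)h}{s+h},\qquad h=\rho-u,\qquad q=\frac\rho h. \tag{11}$$

Every filter in $\mathcal A_1$ has this form for some $h>0$ and $q\in\mathbb R$.

### 2.4 Optimization problem

Define

$$J(U)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[(Q_t-\hat Q)^2]\,\mathrm dt,\qquad K(U)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[c_t^2]\,\mathrm dt. \tag{12}$$

For a budget $\bar K>0$ and a class $\mathcal A_a$, the problem is to find

$$J_a(\bar K)=\inf\{J(U):U\in\mathcal A_a,\ K(U)\le\bar K\}.$$

As in the formulation of [1], $C$ and $Q$ have no sign constraints. For the filter (11), formula (A.1) recovers the expressions of [1]:

$$J=\Theta+q^2(\sigma^2-\Theta),\qquad K=(1-q)^2h^2\Theta,\qquad\Theta=\left\langle\frac1{\lambda+h}\right\rangle\le\sigma^2. \tag{13}$$

***Remark 1:*** Propositions 7 and 8 of [1] take $W=0$. The mean constraint then forces $q=\hat Q/(\underline Q+\mathbb E[Y_0])$, and (13) gives $J\ge\min\{1,q^2\}\sigma^2$. The shift is not redundant, however. Since $\bar C=(q-1)(\underline Q+\mathbb E[Y_0]+W)$, every positive $q\ne1$ is available for a suitable $W$. Our lower bound for $\mathcal A_1$ covers this larger family.

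## 3. Solution to the optimization problem

### 3.1 Penalized problem

Fix $h>0$ and $a\in\{{\rm full},{\rm lin}\}$. Let $Z_t$ be the orthogonal projection of $\xi_t=h\int_0^\infty e^{-h\tau}y_{t+\tau}\,\mathrm d\tau$ onto $\mathcal H_t$. Define

$$U_t^{a,h}=-h\int_{-\infty}^te^{-h(t-s)}Z_s\,\mathrm ds,\qquad\text{so that}\quad c_t=-h(U_t^{a,h}+Z_t). \tag{14}$$

For $a={\rm full}$, (8) gives $Z_t=y_t[h/(\lambda+h)]$. Let $\gamma_h$ be the centered Cauchy distribution with scale $h$, and set

$$V_{\rm full}(h)=\left\langle\frac1{\lambda+h}\right\rangle+h\left\langle\frac1{(\lambda+h)^2}\right\rangle, \tag{15}$$

$$V_{\rm lin}(h)=\left\langle\frac1{\lambda+h}\right\rangle+h\exp\left(\int_{\mathbb R}\log\left\langle\frac1{\lambda^2+\omega^2}\right\rangle\gamma_h(\mathrm d\omega)\right). \tag{16}$$

***Proposition 1:*** *For $a\in\{{\rm full},{\rm lin}\}$, $h>0$ and $U\in\mathcal A_a$,*

$$J(U)+h^{-2}K(U)\ge V_a(h), \tag{17}$$

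*with equality for $U=U^{a,h}$.*

This is a stationary form of the tracking principle of [7, 8]. It is proved in **Appendix A.2**.

The control $U^{{\rm full},h}$ appears to need the hidden components. However, the reversion rate of each jump can be read from the change in the slope of the hydrograph.

***Proposition 2:*** *For bounded Borel $\varphi$, the variable $y_t[\varphi]$ is $\mathcal F_t^Y$-measurable. Hence $U^{{\rm full},h}\in\mathcal A_{\rm obs}$.*

The proof is in **Appendix A.3**. Recovery of a driving noise from a path is a familiar theme (see, e.g., [16]), and we claim no novelty for this auxiliary fact. It is used only to show that the full-information optimum is attainable from the discharge record.

### 3.2 Closed-form solution

***Proposition 3:*** *Fix a model, a target $\hat Q$ and a budget $\bar K>0$.*

*(a) There is a unique $\bar h>0$ with*

$$\left\langle\frac{\bar h^4}{(\lambda+\bar h)^3}\right\rangle=\bar K. \tag{18}$$

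*The control $U^{{\rm full},\bar h}$ is optimal in both $\mathcal A_{\rm obs}$ and $\mathcal A_{\rm full}$, and*

$$J_{\rm obs}(\bar K)=J_{\rm full}(\bar K)=\left\langle\frac{\lambda^2+3\lambda\bar h+\bar h^2}{(\lambda+\bar h)^3}\right\rangle. \tag{19}$$

*Moreover, $\bar KJ_{\rm full}(\bar K)\to\langle1\rangle^2$ as $\bar K\to\infty$.*

*(b) The infimum over $\mathcal A_{\rm lin}$ is attained by $U^{{\rm lin},h}$ for some $h>0$, and*

$$J_{\rm lin}(\bar K)=\max_{h>0}\{V_{\rm lin}(h)-h^{-2}\bar K\}. \tag{20}$$

*(c) We have $J_{\rm lin}(\bar K)=J_{\rm full}(\bar K)$ if and only if $\pi$ is a point mass.*

The proof is in **Appendix A.4**. The minimum does not depend on $\hat Q$, so the cases of adding and abstracting water need not be distinguished. By (a) and **Remark 1**, the ratio of the optimal value in [1] to the true minimum diverges as $\bar K\to\infty$, for every model and target.

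### 3.3 Controllers with two states

The optimal controller relies on the fine structure of the hydrograph, which is hard to measure. We therefore turn to the filters

$$H(s)=\frac{ks+d}{\Delta(s)},\qquad\Delta(s)=s^2+ms+d,\qquad m>k>0,\quad d>0. \tag{21}$$

Let $U^h$ be the control with filter $H(s/h)$. With $f=m-k$, it is realized by the feedback

$$c_t=-kh(Q_t-\hat Q)-(d-kf)h^2\int_{-\infty}^te^{-fh(t-s)}(Q_s-\hat Q)\,\mathrm ds. \tag{22}$$

For $x\ge0$, define

$$\mathcal J(x)=\frac{mx+d+f^2}{m\Delta(x)},\qquad\mathcal K(x)=\frac{k^2(mx+d)+d^2}{m\Delta(x)},\qquad v(x)=\frac{x+2}{(x+1)^2}. \tag{23}$$

***Proposition 4:*** *We have $J(U^h)=h^{-1}\langle\mathcal J(\lambda/h)\rangle$ and $K(U^h)=h\langle\mathcal K(\lambda/h)\rangle$. The map $h\mapsto K(U^h)$ is an increasing bijection of $(0,\infty)$. Suppose that $\eta>0$ satisfies*

$$\eta\mathcal J(x)+\mathcal K(x)\le v(x)\qquad\text{for all }x>0. \tag{24}$$

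*Then, for every model and every $h>0$,*

$$\eta J(U^h)+h^{-2}K(U^h)\le V_{\rm full}(h), \tag{25}$$

*and the solution $h$ of $K(U^h)=\bar K$ gives $J(U^h)\le\eta^{-1}J_{\rm full}(\bar K)$.*

*Proof.* For $h=1$, the processes $y+U^h$ and $-c$ arise from $y$ through $s(s+f)/\Delta(s)$ and $s(ks+d)/\Delta(s)$. The two formulas follow from (A.2) and a rescaling of time.

The function $\mathcal K$ is bounded and continuous, $\mathcal K(0)>0$, and $\mathcal K(x)/x$ is strictly decreasing. This gives the bijection.

Since $V_{\rm full}(h)=h^{-1}\langle v(\lambda/h)\rangle$, (24) implies (25). If $K(U^h)=\bar K$, then $\eta J(U^h)\le V_{\rm full}(h)-h^{-2}\bar K$, which is at most $J_{\rm full}(\bar K)$ by (17). □

### 3.4 Sharp guarantees

Define the polynomial

$$\begin{aligned}F(x,\ell)={}&2(1-\ell)^2(1+\ell)x^4+(7-4\ell-8\ell^2+4\ell^3)x^3\\&+(6+4\ell-10\ell^2-2\ell^3)x^2+\ell(8-\ell-8\ell^2)x+4\ell^2(1-\ell),\end{aligned} \tag{26}$$

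and the constants

$$\ell_*=\inf\{\ell\in[3/4,1]:F(x,\ell)<0\text{ for some }x>0\},\qquad\kappa=\ell_*^{-2}. \tag{27}$$

The following is our main result.

***Proposition 5:*** *In (a), (b) and (d), the model, $\hat Q$ and $\bar K>0$ are arbitrary, and $h$ is determined by $K(U^h)=\bar K$.*

*(a) The integral controller $c_t=-\frac h2(Q_t-\hat Q)$ belongs to $\mathcal A_1$ and satisfies $J(U^h)\le\frac43J_{\rm full}(\bar K)$.*

*(b) There is one triple $(k,m,d)$, independent of the model, the target and the budget, for which (22) satisfies $J(U^h)\le\kappa J_{\rm full}(\bar K)$.*

*(c) Both constants are optimal. With suprema over all models and budgets,*

$$\sup\frac{J_1(\bar K)}{J_{\rm full}(\bar K)}=\frac43,\qquad\sup\frac{J_n(\bar K)}{J_{\rm full}(\bar K)}=\sup\frac{J_{\rm lin}(\bar K)}{J_{\rm full}(\bar K)}=\kappa\quad(n\ge2). \tag{28}$$

*The suprema are unchanged if $B$ and $\nu$ are fixed and $\pi$ has only two atoms.*

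*(d) The number $\kappa$ is algebraic, and $1.22937<\kappa<1.22945$. The triple $(k,m,d)=(0.432,2,1)$ gives $J(U^h)\le1.22945\,J_{\rm full}(\bar K)$.*

The proof is in **Appendix A.5**, where the triple in (b) is constructed from a double root of $F(\cdot,\ell_*)$. A second state thus lowers the worst-case excess variance from about 33% to about 23%. Any further improvement of the worst case requires nonlinearity.

***Remark 2:*** The penalized objective $J+h^{-2}K$ has its own sharp constant. For $(k,m,d)=(\sqrt2-1,2,1)$, (23) gives $\mathcal J+\mathcal K=(4-2\sqrt2)v$. Hence

$$J(U^h)+h^{-2}K(U^h)=(4-2\sqrt2)V_{\rm full}(h)$$

holds with equality for every model and every $h$. The end of **Appendix A.5** shows that linear controllers cannot guarantee a smaller factor.

### 3.5 Solution algorithm

The functional (5) is determined by the variance and the ACF of the inflow. Given these, one selects a triple from **Proposition 5**, solves the monotone equation $h\langle\mathcal K(\lambda/h)\rangle=\bar K$ by bisection, and applies (22). Equations (18) and (19) give the global minimum for comparison. The controller has at most two states even when $\pi$ has a density.

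## 4. Applications

### 4.1 The Hii River

We compare the integral controller with the solution of [1], using the parameters identified there for Point 180 (Tables C.1 and C.2 in [1]). Time is measured in hours, and the mean abstraction is 5 m³/s.

For the integral controller, $J=\langle(\lambda+h/2)^{-1}\rangle$ and $\bar K=h^2J/4$. Apply Jensen's inequality to the concave function $\lambda/(\lambda+h/2)$, with the probability weights $\lambda^{-1}/\sigma^2$ in (5). This gives $J\le\langle1\rangle/(\langle1\rangle\sigma^{-2}+h/2)$, and hence

$$J\bar K\le\langle1\rangle^2(1-J/\sigma^2)^2. \tag{29}$$

For a Gamma distribution $\pi$ with shape $\alpha>1$ and scale $\beta$, we have $\langle1\rangle=\sigma^2(\alpha-1)D\beta$. **Table 2** lists the resulting bounds.

**Table 2.** Parameters at Point 180 and bounds on the controlled variance (m⁶/s²).

| | Period 1 | Period 2 |
|---|---|---|
| Mean inflow (m³/s) | 11.90 | 19.03 |
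| $\sigma^2$ | 504.0 | 799.8 |
| $\alpha$ | 2.189 | 1.874 |
| $D\beta$ (1/h) | 0.03210 | 0.03226 |
| Solution of [1], any budget | $>169$ | $>434$ |
| Integral controller, $\bar K=1$ | $<167$ | $<245$ |
| Integral controller, $\bar K=10$ | $<33$ | $<46$ |

The integral controller adds water during long periods of low flow. Realizing these gains therefore requires storage, which is not part of the model.

### 4.2 Extended model

Section 4.5 of [1] also limits the modification of the natural flow by

$$P(U)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[C_t^2]\,\mathrm dt\le\bar P. \tag{30}$$

The mean constraint gives $P\ge\bar C^2$, and we assume $\bar P>\bar C^2$. Let $J_{\rm full}(\bar K,\bar P)$ be the infimum over $\mathcal A_{\rm full}$ under both constraints.

***Proposition 6:*** *Let $(U^h)_{h>0}$ be the family $U^{{\rm full},h}$, the family in Proposition 5(a), or the family in Proposition 5(b). Set $\eta=1$, $3/4$ or $1/\kappa$, respectively. Then there are $\chi\in(0,1]$ and $h>0$ such that $\chi U^h$ satisfies both constraints and*

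$$J(\chi U^h)\le\eta^{-1}J_{\rm full}(\bar K,\bar P).$$

*In particular, the first family solves the extended problem. With suprema also taken over $\bar P$, the identities (28) remain valid.*

The proof is in **Appendix A.6**.

## 5. Conclusion

The cost-constrained variance problem for a supCBI inflow has an explicit global solution, and the variance floor found in [1] comes from the restricted controller family. Integral control is always within a factor $4/3$ of the global minimum. A fixed two-state filter is always within the factor $\kappa$, which is the best guarantee available to linear control.

These results assume stationarity, exact continuous observation, and no sign or storage constraints. We have not determined the corresponding constants for sampled or noisy records or for a finite reservoir.

## References

[1] H. Yoshioka, T. Tanaka, Y. Yoshioka, A. Hashiguchi, Stochastic optimization of a mixed moving average process for controlling non-Markovian streamflow environments, arXiv:2210.00747 (2022).

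[2] O.E. Barndorff-Nielsen, Superposition of Ornstein–Uhlenbeck type processes, Theory Probab. Appl. 45 (2001) 175–194.

[3] H. Yoshioka, A supCBI process with application to streamflow discharge and a model reduction, arXiv:2206.05923 (2022).

[4] H. Yoshioka, M. Tsujimura, T. Tanaka, Y. Yoshioka, A. Hashiguchi, Modeling and computation of an integral operator Riccati equation for an infinite-dimensional stochastic differential equation governing streamflow discharge, Comput. Math. Appl. 126 (2022) 115–148.

[5] E. Abi Jaber, E. Miller, H. Pham, Linear-quadratic control for a class of stochastic Volterra equations: solvability and approximation, Ann. Appl. Probab. 31 (2021) 2244–2274.

[6] M. Kohlmann, S. Tang, Global adapted solution of one-dimensional backward stochastic Riccati equations, with application to the mean–variance hedging, Stochastic Process. Appl. 97 (2002) 255–288.

[7] N. Gârleanu, L.H. Pedersen, Dynamic portfolio choice with frictions, J. Econ. Theory 165 (2016) 487–516.

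[8] P. Bank, H.M. Soner, M. Voß, Hedging with temporary price impact, Math. Financ. Econ. 11 (2017) 215–239.

[9] G.C. Newton, L.A. Gould, J.F. Kaiser, Analytical Design of Linear Feedback Controls, Wiley, New York, 1957.

[10] M. Smerlak, Optimal trading filters and the value of predictive signals, arXiv:2610.24558 (2026).

[11] J. Cai, M. Rosenbaum, P. Tankov, Asymptotic optimal tracking: feedback strategies, arXiv:1603.09472 (2016).

[12] G. Goel, B. Hassibi, Competitive control, IEEE Trans. Automat. Control 68 (2023) 5162–5173.

[13] O. Sabag, S. Lale, B. Hassibi, Optimal competitive-ratio control, preprint (2022).

[14] Y.C. Eldar, N. Merhav, Robust linear estimation under a minimax MSE-ratio criterion, CCIT Report 449, Technion, 2003.

[15] S.A. Kassam, H.V. Poor, Robust techniques for signal processing: a survey, Proc. IEEE 73 (1985) 433–481.

[16] O. Sauri, Invertibility of infinitely divisible continuous-time moving average processes, arXiv:1505.00196 (2015).

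[17] A.G. Hawkes, D. Oakes, A cluster process representation of a self-exciting process, J. Appl. Probab. 11 (1974) 493–503.

[18] J.L. Doob, Stochastic Processes, Wiley, New York, 1953.

## Appendix A

### A.1 The inflow and its second moments

**Construction.** We use the cluster construction of [17]. Generation $0$ is a Poisson process with intensity $A\,\mathrm ds\,\pi(\mathrm dr)\nu(\mathrm dz)$. Each point $(s,r,z)$ independently produces a Poisson process of offspring $(s',r,z')$, with intensity $rBze^{-r(s'-s)}\mathbf 1_{s'>s}\,\mathrm ds'\,\nu(\mathrm dz')$. Let $N$ be the union of all generations.

The conditional intensity of each generation depends only on the past of the preceding one, and these intensities sum to (4). They are absolutely continuous in time, so the times $s_i$ are almost surely distinct. Generation $j$ has mean measure $A(BM_1)^j\,\mathrm ds\,\pi(\mathrm dr)\nu(\mathrm dz)$. Hence $N$ and its compensator have mean measure $(A/D)\,\mathrm ds\,\pi(\mathrm dr)\nu(\mathrm dz)$. The isometry for compensated integrals now gives (7).

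**Proof of (6).** By (2), the integrand in (6) is absolutely integrable with respect to both $N$ and its compensator. We have

$$\int_{s_i}^trBM_1e^{-Dr(t-s)}e^{-r(s-s_i)}\,\mathrm ds=e^{-Dr(t-s_i)}-e^{-r(t-s_i)}.$$

The integral against the compensator therefore equals

$$\frac{AM_1}D\int\frac{\varphi(Dr)}r\,\pi(\mathrm dr)+\sum_{s_i\le t}\varphi(Dr_i)z_i\left(e^{-Dr_i(t-s_i)}-e^{-r_i(t-s_i)}\right).$$

The first term is the mean of $\int\varphi(Dr)Y_t(\mathrm dr)$. Subtracting the expression from the integral against $N$ gives (6).

**Two classical integrals** (cf. [9]). Passing $y[\varphi]$ through a stable proper rational transfer function $G$ gives a process as in (7). Its kernel $\psi$ has the Laplace transform $\hat\psi(s)=\varphi(\lambda)G(s)/(s+\lambda)$. We use

$$\hat\psi=\frac{p_1s+p_0}{(s+\lambda)(s+h)}\quad\Longrightarrow\quad2\int_0^\infty\psi^2\,\mathrm d\tau=\frac{p_1^2+p_0^2/(\lambda h)}{\lambda+h}, \tag{A.1}$$

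$$\hat\psi=\frac{s(p_1s+p_0)}{(s+\lambda)\Delta(s)}\quad\Longrightarrow\quad2\int_0^\infty\psi^2\,\mathrm d\tau=\frac{p_1^2(m\lambda+d)+p_0^2}{m\Delta(\lambda)}. \tag{A.2}$$

For (A.2), write $(s+\lambda)\Delta(s)=s^3+e_2s^2+e_1s+e_0$. Let $\phi$ solve the corresponding homogeneous equation with $(\phi,\phi',\phi'')(0)=(0,0,1)$. Then $\psi=p_1\phi''+p_0\phi'$ and $\int\phi'\phi''=0$. Multiplying the equation by $\phi'$ and by $\phi''$ and integrating gives

$$\int\phi''^2=e_1\int\phi'^2,\qquad e_2\int\phi''^2-e_0\int\phi'^2=\frac12.$$

Since $e_1=m\lambda+d$ and $e_1e_2-e_0=m\Delta(\lambda)$, (A.2) follows. The same argument for the second-order equation, with multipliers $\phi$ and $\phi'$, gives (A.1).

### A.2 Proof of Proposition 1

The paths of $\xi$ satisfy $\xi'=h(\xi-y)$. For any control, it follows that

$$(y+U)^2+\frac{c^2}{h^2}+\frac1h\frac{\mathrm d}{\mathrm dt}(U^2+2U\xi)=y^2+\left(U+\frac ch\right)^2+2\left(U+\frac ch\right)\xi.$$

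Since $U_t+c_t/h\in\mathcal H_t$, we may replace $\xi_t$ by $Z_t$ in the expectation of the right-hand side. That expectation equals

$$\sigma^2-\mathbb E[Z_0^2]+\mathbb E[(U_t+c_t/h+Z_t)^2].$$

Suppose $J(U)<\infty$. Then $\mathbb E[U_T^2]$ is bounded along some sequence $T\to\infty$, and $T^{-1}\mathbb E[U_T^2+2U_T\xi_T]\to0$ along it. Averaging over $[0,T]$ gives

$$J(U)+h^{-2}K(U)\ge\sigma^2-\mathbb E[Z_0^2].$$

For $U^{a,h}$, the processes $y,\xi,Z,U,c$ are jointly weakly stationary and $U+c/h+Z=0$. Equality therefore holds.

It remains to compute $\sigma^2-\mathbb E[Z_0^2]$. For $a={\rm full}$, (7) gives $\mathbb E[Z_0^2]=\langle h^2\lambda^{-1}(\lambda+h)^{-2}\rangle$, which yields (15).

For $a={\rm lin}$, we use the canonical moving average representation [18, Chapter XII]. Let $y$ be a real, centered, weakly stationary process whose covariance has the Fourier transform $S$, with $\int|\log S(\omega)|(1+\omega^2)^{-1}\mathrm d\omega<\infty$. Then $y_t=\int_{-\infty}^tg(t-s)\,\mathrm dw_s$ for some $g\in L^2(0,\infty)$, with the following properties:

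- $w$ has orthogonal increments with $\mathbb E[(\mathrm dw_s)^2]=\mathrm ds$;
- its increments up to time $t$ span the same closed space as $\{y_s:s\le t\}$;
- the Laplace transform of $g$ satisfies $\hat g(h)^2=\exp\int\log S\,\mathrm d\gamma_h$ for $h>0$.

In our case $S(\omega)=2\langle(\lambda^2+\omega^2)^{-1}\rangle$. It lies between positive multiples of $(1+\omega^2)^{-1}$ and $\omega^{-2}$, so the representation applies. It gives

$$\xi_0-Z_0=h\hat g(h)\int_0^\infty e^{-hs}\,\mathrm dw_s,\qquad\mathbb E[(\xi_0-Z_0)^2]=\frac h2\hat g(h)^2.$$

By (8), $\mathbb E[\xi_0^2]=\langle h\lambda^{-1}(\lambda+h)^{-1}\rangle$. Hence $\sigma^2-\mathbb E[Z_0^2]=\langle(\lambda+h)^{-1}\rangle+\frac h2\hat g(h)^2$, which is (16). □

### A.3 Proof of Proposition 2

Put $R_s=\int rY_s(\mathrm dr)$. Let $R_s^-$ be the same sum restricted to the points with $s_i<s$, and put $I(a,b)=\int_a^bR_s\,\mathrm ds$. Since $\mathbb E[R_s]=AM_1/D<\infty$, the process $Y$ is càdlàg and

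$$Y_b-Y_a=\sum_{a<s_i\le b}z_i-I(a,b).$$

Thus the path up to time $t$ determines the pairs $(s_i,z_i)$ with $s_i\le t$, and $I(a,b)$ for $b\le t$. We must recover the rates.

By Lebesgue's differentiation theorem, almost every $s$ satisfies

$$R_s^-<\infty\qquad\text{and}\qquad nI(s-1/n,s)\to R_s^-. \tag{A.3}$$

The set where (A.3) fails is predictable, and the compensator is absolutely continuous in time. Hence, almost surely, (A.3) holds at every $s_i$.

Fix $a<t$, $\varepsilon>0$ and $j\in\mathbb N$. Let $\tau$ be the time of the $j$th jump after $a$ of size greater than $\varepsilon$, and let $(r_\tau,z_\tau)$ be its marks. We work on the event $\{\tau<t\}$.

The contribution of the points with $s_i\le\tau$ to $nI(\tau,\tau+1/n)$ increases to $R_\tau=R_\tau^-+r_\tau z_\tau<\infty$. The contribution of the later points is at most the integrable variable

$$L_n=n\sum_{\tau<s_i\le\tau+1/n}z_i\min\{1,r_i/n\}.$$

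Apply (4), and split $Y_s(\mathrm dr)$ into the points up to $\tau$ and those after $\tau$. The first part is at most $Y_\tau(\mathrm dr)$. For the second part, use $\int_{s_i}^\infty r_ie^{-r_i(s-s_i)}\,\mathrm ds=1$. We obtain

$$\mathbb E[L_n\mid\mathcal F_\tau]\le M_1\int\min\{1,r/n\}\{A\pi(\mathrm dr)+rBY_\tau(\mathrm dr)\}+BM_1\,\mathbb E[L_n\mid\mathcal F_\tau].$$

The integral tends to zero almost surely because $R_\tau<\infty$. As $BM_1<1$, it follows that $L_n\to0$ in probability. Therefore

$$nI(\tau,\tau+1/n)-nI(\tau-1/n,\tau)\to r_\tau z_\tau\qquad\text{in probability}.$$

On $\{\tau+1/n\le t\}$ the left-hand side is $\mathcal F_t^Y$-measurable. So $r_\tau$ is $\mathcal F_t^Y$-measurable on $\{\tau<t\}$. Countably many such $\tau$ exhaust the points before $t$, and almost surely there is no point at $t$. The claim follows from (3). □

### A.4 Proof of Proposition 3

**(a)** The rate of $U^{{\rm full},h}$ arises from $y[h/(\lambda+h)]$ through $-hs/(s+h)$. By (A.1),

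$$K(U^{{\rm full},h})=\langle h^4(\lambda+h)^{-3}\rangle.$$

This function is continuous and strictly increasing from $0$ to $\infty$, so $\bar h$ exists and is unique.

By (17), every feasible $U$ has $J(U)\ge V_{\rm full}(\bar h)-\bar h^{-2}\bar K$, with equality for $U^{{\rm full},\bar h}$. This value is the right-hand side of (19), and **Proposition 2** gives $J_{\rm obs}=J_{\rm full}$. As $\bar K\to\infty$, we have $\bar h\to\infty$. Bounded convergence then gives $\bar K/\bar h\to\langle1\rangle$ and $\bar hJ_{\rm full}(\bar K)\to\langle1\rangle$.

**(b)** By (17), it suffices to find $h$ with $K(U^{{\rm lin},h})=\bar K$. The variable $\xi_0$ depends continuously on $h$ in $L^2$. By stationarity, so does $Z_t$, uniformly in $t$. Hence $U_0^{{\rm lin},h}$ and $K(U^{{\rm lin},h})$ are continuous in $h$.

As $h\to0$, we have $K\le h^2V_{\rm lin}(h)\le h^2\sigma^2\to0$. As $h\to\infty$, we have $\xi_0\to y_0\in\mathcal H_0$, so $J(U^{{\rm lin},h})\le V_{\rm lin}(h)\to0$. Since $J_{\rm full}$ is positive at every finite budget, this forces $K\to\infty$. The intermediate value theorem gives the required $h$.

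**(c)** If $\pi$ is a point mass, then $y_t[h/(\lambda+h)]$ is a multiple of $y_t$, so the optimal control is linear.

Otherwise, put $w=(\lambda+h)^{-2}$ and $\zeta=(\lambda+h)^2/(\lambda^2+\omega^2)$. Jensen's inequality gives

$$\log\langle w\zeta\rangle\ge\log\langle w\rangle+\langle w\log\zeta\rangle/\langle w\rangle.$$

Equality requires $1/\zeta$ to be almost surely constant in $\lambda$. If this held for two values of $\omega^2$, subtraction would show that $w$ is constant. The inequality is therefore strict for almost every $\omega$.

Now integrate against $\gamma_h$. Fubini's theorem applies because $|\log\zeta|\le\log2+2|\log(|\omega|/h)|$. The Poisson formula gives

$$\int\log(\omega^2+\lambda^2)\,\gamma_h(\mathrm d\omega)=2\log(\lambda+h), \tag{A.4}$$

so $\int\log\zeta\,\mathrm d\gamma_h=0$. Hence $V_{\rm lin}(h)>V_{\rm full}(h)$ for every $h$. Taking $h=\bar h$ in (20) completes the proof. □

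### A.5 Proof of Proposition 5

**Step 1: the upper bound $4/3$.** Take $(k,m,d)=(1/2,3/2,1/2)$. Then $H(s)=1/(2s+1)$, and (22) is the integral controller. We have $\mathcal J(x)=(x+1/2)^{-1}$ and $\mathcal K=\mathcal J/4$. Condition (24) with $\eta=3/4$ reads $(x+1)^2\le(x+2)(x+1/2)$, which holds for $x\ge0$. **Proposition 4** gives (a).

**Step 2: the lower bound $4/3$.** For large $L$, choose $A$ and a two-point $\pi$ such that $\langle\varphi\rangle=\varphi(1/L)+2L\varphi(L)$ for all $\varphi$. Choose the budget $\bar K_L$ for which $\bar h=1$ in (18). As $L\to\infty$,

$$\sigma^2=L+2,\qquad\bar K_L\to1,\qquad J_{\rm full}(\bar K_L)\to3.$$

Suppose that, along a sequence $L\to\infty$, feasible controllers in $\mathcal A_1$ satisfy $J\le J_0<4$. In the notation of (13),

$$\Theta=\frac1{h+1/L}+\frac{2L}{h+L}\le J_0,\qquad q^2\le\frac4{L-2}\to0,\qquad\limsup h^2\Theta\le1.$$

The first bound keeps $h$ away from $0$, and the last keeps it bounded. A limit point $h_0$ satisfies $h_0+2h_0^2\le1$, so $h_0\le1/2$. Along the corresponding subsequence, $\Theta\to h_0^{-1}+2\ge4$, a contradiction. With Step 1, this proves the first identity in (28).

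**Step 3: inflows with two time scales.** Let $\ell\in[3/4,1]$, $x>0$ and $\theta\in(0,1)$. Choose a model with

$$\langle\varphi\rangle=\theta^2\varphi(\varepsilon)+(1-\theta^2)\varphi(x).$$

Then

$$\left\langle\frac1{\lambda^2+\omega^2}\right\rangle=\frac{\omega^2+\theta^2x^2+(1-\theta^2)\varepsilon^2}{(\omega^2+\varepsilon^2)(\omega^2+x^2)}.$$

By (15), (16) and (A.4), the difference $\ell^2V_{\rm lin}(\ell)-V_{\rm full}(1)$ converges as $\varepsilon\to0$ to

$$\Phi(x,\theta)=\theta^2\Gamma(0)+(1-\theta^2)\Gamma(x)+\ell\mu^2, \tag{A.5}$$

where

$$\Gamma(\lambda)=\frac{\ell^2}{\lambda+\ell}-v(\lambda),\qquad\mu=\frac{\ell+\theta x}{\ell+x}.$$

As a function of $\theta$, we have $\Phi=-a_0+2a_1\theta-a_2\theta^2$ with

$$a_0=v(x)-\frac{\ell^2(x+2\ell)}{(x+\ell)^2},\qquad a_1=\frac{\ell^2x}{(x+\ell)^2},\qquad a_2=x\left\{\frac{2x+3}{(x+1)^2}-\frac{\ell(2x+\ell)}{(x+\ell)^2}\right\}.$$

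Since $\ell\le1$,

$$\frac{\ell(2x+\ell)}{(x+\ell)^2}=1-\frac{x^2}{(x+\ell)^2}\le\frac{2x+1}{(x+1)^2},\qquad\text{so}\qquad a_2\ge\frac{2x}{(x+1)^2}\ge2a_1>0.$$

The maximum over $\theta$ is thus attained at $a_1/a_2\in(0,1/2]$, and it equals $-(a_0a_2-a_1^2)/a_2$. Using $(x+2\ell)(2x+\ell)-\ell x=2(x+\ell)^2$, we find

$$\begin{aligned}\frac{(x+\ell)^2(x+1)^4}x(a_0a_2-a_1^2)={}&(x+\ell)^2(x+2)(2x+3)+2\ell^3(x+1)^4\\&-(x+1)^2\{\ell(2x+\ell)(x+2)+\ell^2(x+2\ell)(2x+3)\}.\end{aligned}$$

The right-hand side expands to $F(x,\ell)$. Therefore

$$\max_{0<\theta<1}\Phi(x,\theta)=-\frac{xF(x,\ell)}{a_2(x+\ell)^2(x+1)^4}. \tag{A.6}$$

**Step 4: the lower bound $\kappa$.** The set in (27) is nonempty because $F(x,1)=-x(x+1)^2$. Suppose $F(x,\ell)<0$. By (A.6), a model from Step 3 with suitable $\theta$ and small $\varepsilon$ has $\ell^2V_{\rm lin}(\ell)>V_{\rm full}(1)$. Choose $\bar K$ so that $\bar h=1$. By (17),

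$$\ell^2J_{\rm lin}(\bar K)+\bar K\ge\ell^2V_{\rm lin}(\ell)>V_{\rm full}(1)=J_{\rm full}(\bar K)+\bar K.$$

Thus $J_{\rm lin}(\bar K)/J_{\rm full}(\bar K)>\ell^{-2}$. Letting $\ell$ approach $\ell_*$ within the set in (27) gives $\sup J_{\rm lin}/J_{\rm full}\ge\kappa$.

**Step 5: a critical point.** The set in (27) is relatively open and contains $1$, so $\ell_*<1$. All five coefficients in (26) are positive at and near $\ell=3/4$, so $\ell_*>3/4$. By continuity, $F(\cdot,\ell_*)\ge0$ on $(0,\infty)$.

Take $\ell_j\to\ell_*$ and $x_j>0$ with $F(x_j,\ell_j)<0$. The leading and constant coefficients of $F(\cdot,\ell_*)$ are positive, so the $x_j$ stay in a compact subset of $(0,\infty)$. A limit point $x_*$ satisfies $F(x_*,\ell_*)=0$.

Let $\theta_*=a_1/a_2$, evaluated at $(x_*,\ell_*)$. For $\ell=\ell_*$, (A.6) shows that $\Phi\le0$ on $(0,\infty)\times(0,1)$, with equality at $(x_*,\theta_*)$. Hence

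$$\Phi=\partial_\theta\Phi=\partial_x\Phi=0\qquad\text{at }(x_*,\theta_*). \tag{A.7}$$

**Step 6: the controller.** For $\ell,x,\theta$ as in Step 3, set

$$k=\ell\mu,\qquad m=\ell+\theta x,\qquad d=\ell\theta x. \tag{A.8}$$

Then $\Delta(\lambda)=(\lambda+\ell)(\lambda+\theta x)$ and $f=\mu x>0$. Put $\Psi=\ell^2\mathcal J+\mathcal K-v$. Substitute (A.8) into (23) and use $m\lambda+d+\theta^2x^2=m(\lambda+\theta x)$. This gives

$$\Psi(\lambda)=\Gamma(\lambda)+\frac{\ell^2\mu^2}m\left(1+\frac{x^2-\lambda^2}{\Delta(\lambda)}\right).$$

Since $\mu/m=1/(\ell+x)$, we obtain

$$\Psi(x)=\Gamma(x)+\frac{\ell^2\mu}{\ell+x},\qquad\Psi(0)-\Psi(x)=\Gamma(0)-\Gamma(x)+\frac{\ell\mu x}{\theta(\ell+x)},$$

$$\Psi'(x)=\Gamma'(x)-\frac{2\ell^2\mu}{(1+\theta)(\ell+x)^2}.$$

Compare these with (A.5), using $\partial_\theta\mu=x/(\ell+x)$ and $\partial_x\mu=-\ell(1-\theta)/(\ell+x)^2$. We find

$$\Phi=\theta^2\Psi(0)+(1-\theta^2)\Psi(x),\qquad\partial_\theta\Phi=2\theta\{\Psi(0)-\Psi(x)\},\qquad\partial_x\Phi=(1-\theta^2)\Psi'(x). \tag{A.9}$$

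Now take $(\ell,x,\theta)=(\ell_*,x_*,\theta_*)$. By (A.7) and (A.9),

$$\Psi(0)=\Psi(x)=\Psi'(x)=0.$$

By (23), $(\ell^2\mathcal J+\mathcal K)\Delta$ is a polynomial $p_1\lambda+p_0$. Hence $-(\lambda+1)^2\Delta(\lambda)\Psi(\lambda)$ is a polynomial of degree at most three, with a root at $0$ and a double root at $x$. For some real $\epsilon$, it equals

$$(\lambda+2)\Delta(\lambda)-(\lambda+1)^2(p_1\lambda+p_0)=\epsilon\lambda(\lambda-x)^2. \tag{A.10}$$

It remains to find the sign of $\epsilon$. Evaluating (A.10) and its derivative at $\lambda=-1$ gives

$$\Delta(-1)=-\epsilon(x+1)^2,\qquad\Delta'(-1)=2\epsilon(x+1)(x+2).$$

The quadratic $\Delta$ is monic and vanishes at $-\ell$, so $0=\Delta(-1)+(1-\ell)\Delta'(-1)+(1-\ell)^2$. This is

$$(1-\ell)^2=\epsilon(x+1)\{(2\ell-1)x+4\ell-3\}.$$

As $3/4<\ell<1$, we conclude that $\epsilon>0$. Thus $\Psi\le0$ on $[0,\infty)$, which is (24) with $\eta=\ell_*^2=1/\kappa$. **Proposition 4** gives (b).

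Since $J_{\rm lin}\le J_n\le J_2$ for $n\ge2$, this and Step 4 prove the remaining identities in (28). The models in Steps 2 and 3 have two atoms and allow any admissible $B$ and $\nu$. This completes (c).

**Step 7: the value of $\kappa$.** Direct substitution gives

$$81F(10/3,\ell)=46400-26240\ell-52946\ell^2+27716\ell^3.$$

At $\ell=0.9019$ this equals $-0.183\ldots<0$. Hence $\kappa\ge0.9019^{-2}>1.22937$.

For $(k,m,d)=(0.432,2,1)$ and $\eta=1-k^2=0.813376$,

$$\eta\mathcal J(x)+\mathcal K(x)=\frac{2x+\eta\{1+(2-k)^2\}+1+k^2}{2(x+1)^2}=\frac{2x+3.99978\ldots}{2(x+1)^2}\le v(x).$$

**Proposition 4** gives the guarantee $\eta^{-1}<1.22945$, and (c) then gives $\kappa<1.22945$. Finally, $\ell_*$ is an endpoint of a semialgebraic set defined over $\mathbb Q$, so it is algebraic by the Tarski–Seidenberg theorem. This proves (d). □

**Sharpness in Remark 2.** Take $\ell=1$, $x=1+2\sqrt2$ and $\theta=1/x$. Then (A.8) is the triple $(\sqrt2-1,2,1)$, for which $\Psi=(3-2\sqrt2)v$. In the models of Step 3, $V_{\rm full}(1)\to\theta^2v(0)+(1-\theta^2)v(x)$ as $\varepsilon\to0$. The first identity in (A.9) therefore gives $V_{\rm lin}(1)/V_{\rm full}(1)\to4-2\sqrt2$. Other values of $h$ follow by rescaling time.

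### A.6 Proof of Proposition 6

Write $P_0=P-\bar C^2$ for the long-run mean square of $U$, and put $\bar P_0=\bar P-\bar C^2>0$. Each of the three families satisfies (25), and $K(U^h)$ is an increasing bijection of $(0,\infty)$. The variable $U_0^h$ depends continuously on $h$ in $L^2$, so $P_0(U^h)$ is continuous. It is also bounded, because $J(U^h)\le\sigma^2/\eta$.

For $\chi\in(0,1]$, let $h(\chi)$ solve $\chi^2K(U^h)=\bar K$. Then $P_0(\chi U^{h(\chi)})$ is continuous in $\chi$ and tends to zero as $\chi\to0$. If it is at most $\bar P_0$ at $\chi=1$, take $\chi=1$. Otherwise, take $\chi$ for which it equals $\bar P_0$. With $h=h(\chi)$, $\hat U=\chi U^h$ and $p=\chi^{-1}-1$, the control $\hat U$ is feasible and

$$K(\hat U)=\bar K,\qquad pP_0(\hat U)=p\bar P_0.$$

We use the identity

$$(y+U)^2+pU^2=(1-\chi)y^2+\chi(y+U/\chi)^2,\qquad\chi=(1+p)^{-1}. \tag{A.11}$$

Together with (25), it gives

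$$\eta J(\hat U)+\eta p\bar P_0+\frac{\bar K}{\chi h^2}\le\eta(1-\chi)\sigma^2+\chi V_{\rm full}(h). \tag{A.12}$$

Let $U\in\mathcal A_{\rm full}$ be feasible, and put $\chi'=(1+\eta p)^{-1}\ge\chi$. Apply (A.11) with $\eta p$ in place of $p$, and then apply (17) to $U/\chi'$. We obtain

$$\begin{aligned}J(U)+\eta p\bar P_0+\frac{\bar K}{\chi h^2}&\ge(1-\chi')\sigma^2+\chi'\{J(U/\chi')+h^{-2}K(U/\chi')\}\\&\ge(1-\chi')\sigma^2+\chi'V_{\rm full}(h).\end{aligned}$$

Since $\chi'\ge\chi$ and $1-\chi'=\eta p\chi'\ge\eta(1-\chi)$, the last expression is at least the right-hand side of (A.12). Hence $\eta J(\hat U)\le J(U)$, which is the claimed bound.

For sharpness, fix a model and a budget. For large $\bar P$, the optimal control of **Proposition 3(a)** satisfies (30), so the global minimum is unchanged. Adding (30) cannot decrease the infimum over any class. The lower bounds in (28) therefore carry over. □
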